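\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\I{\mathcal{I}}
\newcommand\cS{\mathcal{S}}
\newcommand\cH{\mathcal{H}}
\newcommand\oA{\overline{A}}
\newcommand\uT{\underline{T}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Load Balancing in Heterogeneous Clusters With Assignment Constraints:
The Exact Worst-Case Loss of the Token Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a data center, a job can often be assigned to only some of the servers,
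and these constraints are rarely known when buffers are dimensioned.
We study the token algorithm, an insensitive load-balancing algorithm
for servers with finite buffers,
under Poisson arrivals with a common job size distribution.
For arbitrary server speeds, buffer lengths, and load,
we determine exactly the supremum of its overall loss probability
over all assignment constraints and all cluster sizes.
This supremum is given by a one-dimensional switching problem
and is approached by large layered clusters.
When buffer lengths are proportional to speeds,
the worst case is a slowest server working alone.
When they are equal, the worst case tends to that of unit buffers
as the speed ratio grows.
Finally, for each load up to one, we find in closed form
the limiting split of a large buffer budget that minimizes the worst case.
This split moves monotonically from uniform to proportional as the load increases,
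which is opposite to the direction found by van der Boor and Comte
in the absence of constraints.
\end{abstract}

{\noindent\small\textbf{\textit{Keywords---}}
Load balancing, assignment constraints, product-form queueing model,
worst-case analysis, buffer allocation, insensitivity}

\section{Introduction} \label{sec:introduction}

Two features complicate load balancing in server clusters.
Servers run at different speeds,
and data locality or specialized hardware restricts
the servers to which each job can be sent.
The speeds are known when the cluster is built.
The restrictions, described by a bipartite compatibility graph
between job types and servers, change with the workload.

Van der Boor and Comte~\cite{BC21} studied the first feature.
In their model, the dispatcher only sees which buffer slots are free,
so that speeds have to be taken into account through the buffer lengths.
They showed that the split of a buffer budget that minimizes the loss probability
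is proportional to the speeds in low traffic and uniform in heavy traffic,
with a monotonic transition in the case of two servers.
They left assignment constraints for future work.
Their model has a canonical extension to arbitrary compatibility graphs,
the token algorithm of~\cite{C18}, in which a job takes
the compatible slot that has been free for the longest time.
Its stationary distribution still has a product form,
but this is a sum over exponentially many states that depends on the entire graph.
It does not show how much harm the constraints can do,
or which buffer lengths protect against them.

We answer both questions.
Given the speeds, the buffer lengths, and the load,
we find the best bound on the loss probability
that is valid for every compatibility graph of every size.
We then optimize this bound over the buffer lengths.

\paragraph*{Related work on insensitive load balancing}

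Insensitive load balancing was introduced in~\cite{BJP04}.
The token algorithm~\cite{C18} implements it without knowing any rate,
and reduces to the assign-to-longest-idle-server policy of~\cite{AW12}
when buffers have unit length.
Related product forms are surveyed in~\cite{GR20}.
The closest works to ours are~\cite{BC21} and~\cite{C18}.
The latter compares the token algorithm, on numerical examples,
with the best static routing and with an ideal system.
Asymptotics of the loss probability were obtained in~\cite{JP18}
for clusters without constraints.
We are not aware of an earlier result that identifies
the worst compatibility graphs for unequal speeds and buffer lengths.

\paragraph*{Additional related work on load balancing}

Guarantees under assignment constraints
usually require the graph to be well connected.
For instance, \cite{WZS20} bounds the loss probability and the mean response time
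of speed-aware policies on such graphs,
and \cite{RM23} gives conditions under which power-of-$d$-choices
behaves as in a fully flexible system.
Both works assume many servers and exponential job sizes.
In the other direction, \cite{GBL24} shows that a server can saturate
when it is compatible with many job types that have few alternatives.
Our extremal clusters also expose servers to traffic that could be handled elsewhere.
Our upper bounds concern a different algorithm,
and they need neither connectivity nor a large number of servers.

\paragraph*{Contributions}

Our main result, Theorem~\ref{theo:main},
is an exact variational formula for the worst-case loss probability
over all graphs and cluster sizes,
with either a free or a prescribed mix of servers.
It also gives the largest fraction of the maximum flow
that the algorithm is guaranteed to carry when the arrival rates are arbitrary.
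We draw two sets of consequences.
First, at loads up to one and with a free mix,
the worst case is small if and only if
the \emph{effective buffer length}
$(\min_i \mu_i)(\min_i \ell_i/\mu_i)$ is large,
where $\mu_i$ and $\ell_i$ are the speeds and buffer lengths.
In particular, with equal buffers of any fixed length
and a large enough speed ratio,
almost half of the jobs can be lost at unit load.
Second, we find the buffer lengths that minimize the worst case.
They are uniform in low traffic, up to rounding.
For a large budget, they have an explicit limit at each load up to one,
and this limit evolves monotonically towards the proportional allocation.

\paragraph*{Organization of the paper}

Sections~\ref{sec:model} and~\ref{sec:performance}
present the model, an integral form of its stationary distribution, and the problem.
Section~\ref{sec:worst} contains the main theorem,
and Section~\ref{sec:effective} is devoted to the effective buffer length.
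Optimal buffer lengths are studied in
Sections~\ref{sec:low} to~\ref{sec:monotonicity}.
Section~\ref{sec:extension} treats jobs that are guaranteed several servers.
Examples are given in Section~\ref{sec:num}
and open questions in Section~\ref{sec:ccl}.

\section{Heterogeneous server cluster with assignment constraints}
\label{sec:model}

We fix a set $\I = \{1, \ldots, N\}$ of server classes.
A server of class~$i$ has speed~$\mu_i$ and a buffer of $\ell_i \ge 1$ slots,
which holds the jobs that are waiting or in service.
We order and normalize the speeds so that
$\mu_1 \ge \cdots \ge \mu_N > 0$ and $\sum_i \mu_i = 1$,
and we write $\ell = (\ell_1, \ldots, \ell_N)$ and $L = \sum_i \ell_i$.

A \emph{cluster} consists of a finite set $\cS$ of servers,
each belonging to some class, and a finite nonempty set of job types.
When a quantity defined for classes is indexed by a server~$s$,
as in $\mu_s$, it refers to the class of~$s$.
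Jobs of type~$k$ arrive according to an independent Poisson process
with rate $\nu_k > 0$,
and can only be assigned to the servers of a nonempty set $\cS_k \subseteq \cS$.
Each server is compatible with at least one type.

\subsection{Load balancing and scheduling}

Each free slot is represented by a token kept by the dispatcher.
An incoming job seizes the oldest token of a compatible server
and joins this server.
If there is no such token, the job is lost.
The token returns to the dispatcher when the job is complete.

Job sizes are independent and exponentially distributed with unit mean,
and each server applies a work-conserving, non-anticipating policy.
Under processor-sharing, the loss probabilities are insensitive
to the job size distribution,
provided that it is the same for all types~\cite[Section~3.3]{C18}.
All our results inherit this property.

\subsection{Queueing model}

The state is the sequence $c = (c_1, \ldots, c_n)$
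of the servers of the available tokens, oldest first.
Server~$s$ appears at most $\ell_s$ times in~$c$.
For $U \subseteq \cS$, let $\nu(U)$ be the total arrival rate
of the types that are compatible with some server in~$U$.
By~\cite[Section~3.3]{C18}, the stationary distribution is
\begin{align} \label{eq:stationary}
	\pi(c) = \frac1G \prod_{j=1}^n
	\frac{\mu_{c_j}}{\nu(\{c_1, \ldots, c_j\})},
\end{align}
where $G$ is a normalization constant.
The numbers of free slots have the same distribution
as under the randomized insensitive algorithm of~\cite[Section~3.2]{C18}.
With a single job type, this is the distribution studied in~\cite{BC21}.

\section{Performance analysis} \label{sec:performance}

\subsection{Normalization constant}

For $i \in \I$ and $t \ge 0$, let
\begin{align*}
	P_i(t) = \sum_{x=0}^{\ell_i} \frac{(\mu_i t)^x}{x!},
	\qquad
	\sigma_i(t) = \frac{P_i'(t)}{P_i(t)}
	= \mu_i \bigl(1 - B(\ell_i, \mu_i t)\bigr),
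\end{align*}
where $B$ is the Erlang-B function, given by $B(n,0) = 0$ and
\begin{align} \label{eq:erlang}
	\frac1{B(n,a)} = \sum_{j=0}^n \prod_{m=0}^{j-1} \frac{n-m}{a},
	\qquad a > 0.
\end{align}
The function $\sigma_i$ is positive, continuous, and strictly decreasing.
Since $t P_i'(t) \le \ell_i P_i(t)$, it satisfies
\begin{align} \label{eq:sigma}
	\sigma_i(t) \le \bar\sigma_i(t) := \min(\mu_i, \ell_i / t).
\end{align}
The next lemma is a multi-type version of the classical use of
Euler's integral in closed networks~\cite{MM82}.

\begin{lemma} \label{lem:integral}
	For each $U \subseteq \cS$, the sum of $G \pi(c)$
	over the states~$c$ with all entries in~$U$ is
	\begin{align} \label{eq:integral}
		\int_{t > 0} \,
		\prod_{s \in U} P_s\Bigl( \min_{k : s \in \cS_k} t_k \Bigr)
		\prod_k \nu_k e^{-\nu_k t_k} \, dt_k.
	\end{align}
\end{lemma}

\begin{proof}
	Let the $\xi_k$ be independent exponential variables with rates $\nu_k$,
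	and let $\zeta_s = \min_{k : s \in \cS_k} \xi_k$.
	For $a_1 > \cdots > a_n > a_{n+1} = 0$, we have
	\begin{align*}
		\Prob(\zeta_{c_j} > a_j \text{ for all } j)
		= \exp\Bigl( - \sum_{j=1}^n
		\nu(\{c_1, \ldots, c_j\}) (a_j - a_{j+1}) \Bigr).
	\end{align*}
	The integral of this quantity over $a_1 > \cdots > a_n > 0$ is
	$\prod_j 1 / \nu(\{c_1, \ldots, c_j\})$.
	Sum over the sequences in which each $s$ appears $x_s$ times.
	The result is the expected volume of the set of ways to place
	$x_s$ ordered points in $(0, \zeta_s)$ for each~$s$,
	that is, $\E[\prod_s \zeta_s^{x_s} / x_s!]$.
	It remains to multiply by $\prod_s \mu_s^{x_s}$
	and to sum over $x_s \le \ell_s$, $s \in U$.
\end{proof}

\subsection{Long-term performance metrics}

Since arrivals are Poisson, the loss probability $\beta_k$ of type~$k$
is the stationary probability that no server in $\cS_k$ has an available token.
The \emph{loss rate} of the cluster is $\sum_k \nu_k \beta_k$,
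its \emph{throughput} is $\sum_k \nu_k (1 - \beta_k)$,
and its \emph{loss probability} is $\sum_k \nu_k \beta_k / \sum_k \nu_k$.

We express these metrics through auxiliary random variables.
Let $P_s(da)$ be the measure on $[0, \infty)$
with a unit atom at zero and density $P_s'$ on $(0, \infty)$.
Let $A = (A_s)$ and $T = (T_k)$ have joint distribution
\begin{align} \label{eq:joint}
	\frac1G \,
	1\{a_s < t_k \text{ whenever } s \in \cS_k\}
	\prod_s P_s(da_s) \prod_k \nu_k e^{-\nu_k t_k} \, dt_k,
\end{align}
and define
\begin{align*}
	\oA_k = \max_{s \in \cS_k} A_s,
	\qquad
	\uT_s = \min_{k : s \in \cS_k} T_k.
\end{align*}
One can think of $A_s$ as the age of the oldest token of server~$s$.
Integrating out~$A$ and using Lemma~\ref{lem:integral}
shows that~\eqref{eq:joint} is a probability measure,
and that the density of~$T$ is proportional to
the integrand of~\eqref{eq:integral} with $U = \cS$.
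Given~$T$, the $A_s$ are independent
and $\Prob(A_s = 0 \mid T) = 1 / P_s(\uT_s)$.

\begin{lemma} \label{lem:ages}
	The following properties hold.
	\begin{enumerate}[(a)]
		\item For each type $k$, we have $\beta_k = \Prob(\oA_k = 0)$.
		\item Given $A$, the variables $T_k - \oA_k$ are
		independent and exponential with rates $\nu_k$.
		\item For each $s \in \cS_k$ and each measurable function $h \ge 0$,
		\begin{align*}
			\nu_k \, \E\bigl[ h(\oA_k) ;\, \oA_k = A_s > 0 \bigr]
			= \E\bigl[ \sigma_s(\uT_s) h(\uT_s) ;\, \uT_s = T_k \bigr].
		\end{align*}
	\end{enumerate}
\end{lemma}

\begin{proof}
	Part~(a) is Lemma~\ref{lem:integral} with $U = \cS \setminus \cS_k$,
	and part~(b) can be read from~\eqref{eq:joint}.
	For part~(c), fix all coordinates except $a_s$ and $t_k$.
	Let $u$ be the largest $a_{s'}$ with $s' \in \cS_k \setminus \{s\}$,
	or zero if there is none.
	Let $v$ be the smallest $t_{k'}$ with $k' \ne k$ and $s \in \cS_{k'}$,
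	or infinity if there is none.
	The pair $(a_s, t_k)$ is weighted by $P_s(da) \, \nu_k e^{-\nu_k t} dt$
	on $\{a < t, \, u < t, \, a < v\}$.
	Up to null sets, the two events in~(c) are $\{a > u\}$ and $\{t < v\}$.
	Integrating over~$t$ on the left and over~$a$ on the right gives in both cases
	$\int_{u < y < v} h(y) P_s'(y) \, \nu_k e^{-\nu_k y} \, dy$.
\end{proof}

\subsection{Problem statement}

Let $\rho > 0$ and $\lambda_i = \rho \mu_i$.
A cluster has \emph{load at most $\rho$} if some static random routing
of jobs to compatible servers sends a rate at most $\lambda_s$ to each server~$s$.
This routing is only a witness, and the algorithm does not know it.
Splitting a type into several types with the same compatibilities
does not change the dynamics.
We can therefore assume that each type~$k$ has a \emph{home} server in $\cS_k$,
and that the types with home~$s$ have total rate at most~$\lambda_s$.

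A cluster with load at most $\rho$ is \emph{balanced at load $\rho$} if,
for some $m \ge 1$, it has $m$ servers of each class
and total arrival rate $\rho m$.
Classes may be identical, so any rational mix of servers is covered.
The cluster of~\cite{BC21} with arrival rate~$\rho$
is the case of $m = 1$ and a single job type.
We define
\begin{align*}
	\beta^+(\rho, \ell)
	&= \text{supremum of the loss probability
		over all clusters with load at most $\rho$}, \\
	\beta^*(\rho, \ell)
	&= \text{supremum of the loss probability
		over all clusters balanced at load $\rho$}.
\end{align*}
The rest of the paper addresses the following question:
\begin{quote}
	What are the values of $\beta^+(\rho, \ell)$ and $\beta^*(\rho, \ell)$,
	and which vectors~$\ell$ with a given sum~$L$ minimize $\beta^*(\rho, \ell)$?
\end{quote}
We call these minimizers \emph{optimal allocations}.

\section{Worst-case loss probability} \label{sec:worst}

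Let $p_i(t) = P_i(t) e^{-\lambda_i t}$,
so that $p_i' = (\sigma_i - \lambda_i) p_i$.
For $0 \le y \le b \le \infty$ with $y$ finite, let
\begin{align} \label{eq:gr}
	g_i(y, b)
	= \frac{\lambda_i \int_y^b p_i(t) \, dt + p_i(b)}{p_i(y)}
	= 1 + \int_y^b \frac{\sigma_i(t) p_i(t)}{p_i(y)} \, dt,
	\qquad
	r_i(y, b) = \frac{\sigma_i(b) p_i(b)}{\lambda_i p_i(y)},
\end{align}
with $p_i(\infty) = r_i(y, \infty) = 0$.
In particular, $g_i(0, \infty) = \sum_{x=0}^{\ell_i} \rho^{-x}$
is the inverse of the loss probability of an M/M/1/$\ell_i$ queue with load~$\rho$.
Since
\begin{align} \label{eq:shift}
	\frac{p_i(y+u)}{p_i(y)}
	= \exp \int_0^u \bigl( \sigma_i(y+v) - \lambda_i \bigr) \, dv,
\end{align}
neither $g_i$ nor $r_i$ increases when $y$ and $b$
are increased by the same amount,
and $g_i(y,b)$ is strictly decreasing in $y$ for $y < b$.
By~\eqref{eq:sigma}, we also have
\begin{align} \label{eq:tail}
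	g_i(y, \infty) \le \Bigl( 1 - \frac{\ell_i}{\lambda_i y} \Bigr)^{-1},
	\qquad y > \ell_i / \lambda_i.
\end{align}

A \emph{cascade} consists of an integer $n \ge 1$,
classes $i_1, \ldots, i_n$,
and thresholds $0 = b_0 \le b_1 \le \cdots \le b_{n-1} < b_n = \infty$.
The \emph{weight} of its $j$-th layer is
\begin{align*}
	w_j = g_{i_j}(b_{j-1}, b_j) \prod_{u=1}^{j-1} r_{i_u}(b_{u-1}, b_u).
\end{align*}
For $\gamma \in \R_+^N$, we define
\begin{align} \label{eq:Gamma}
	\Gamma(\gamma) = \inf_{\text{cascades}} \, \sum_{j=1}^n \gamma_{i_j} w_j.
\end{align}
This is a switching problem on the half-line,
in which one class is selected at each point.

The following picture guides the proof.
Servers are arranged in layers,
and a job can use its home server or any server in the layer below.
Tokens of layer~$j$ that reach age $b_j$ are seized by jobs from the layer above.
This forces some jobs of layer~$j$ to move down in turn,
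and those of the first layer are lost.
For each unit of traffic that leaves layer~$j$,
its home traffic is $g_{i_j}(b_{j-1}, b_j)$
and it receives $r_{i_j}(b_{j-1}, b_j)$ from above.
Hence $w_j$ is the home traffic of layer~$j$ per unit of lost traffic.
The theorem states that no compatibility graph does worse than these.

\begin{theorem} \label{theo:main}
	For all speeds, all buffer lengths, and all $\rho > 0$, we have
	\begin{align} \label{eq:main}
		\frac1{\beta^+(\rho, \ell)} = \Gamma(\one),
		\qquad
		\frac1{\beta^*(\rho, \ell)} = \max_{\gamma \in D} \Gamma(\gamma),
	\end{align}
	where $\one = (1, \ldots, 1)$ and
	$D = \{\gamma \in \R_+^N : \sum_i \mu_i \gamma_i = 1\}$.

	Furthermore, consider a cluster with arbitrary arrival rates,
	and let $\Phi$ be the maximum flow through its compatibility graph
	with capacities $\nu_k$ at the types and $\mu_s$ at the servers.
	Its throughput is at least $(1 - \beta^+(1, \ell)) \Phi$,
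	and no larger factor is valid for all clusters.
\end{theorem}

\begin{proof}
	We use two propositions, proved in
	Appendices~\ref{app:upper} and~\ref{app:lower}.
	The first is a test-function bound, in the spirit of the drift method.
	It allows a type to have any number of home servers.

	\begin{proposition} \label{prop:upper}
		Consider any cluster.
		For each type~$k$, let $\cH_k \subseteq \cS_k$ and $\gamma_k \ge 0$.
		For each server~$s$, let
		$\Lambda_s \ge \sum_{k : s \in \cH_k} \nu_k$,
		and let $\alpha_s$ be a nonincreasing, locally Lipschitz function
		on $[0, \infty)$ that tends to zero.
		Let $W_k = \gamma_k + \sum_{s \in \cH_k} \alpha_s$,
		and let $V$ be a measurable function
		with $0 \le V \le W_k$ for each~$k$.
		Assume that, almost everywhere,
		\begin{align} \label{eq:conditions}
			\Lambda_s \alpha_s \le \sigma_s V
			\quad \text{for each } s,
			\qquad
			\Lambda_s \alpha_s - \alpha_s' \le \sigma_s W_k
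			\quad \text{whenever } s \in \cH_k.
		\end{align}
		Then $V(0) \sum_k \nu_k \beta_k \le \sum_k \nu_k \gamma_k$.
	\end{proposition}

	\begin{proposition} \label{prop:lower}
		Consider a cascade with distinct thresholds, and let $R > 0$.
		Form a cluster whose $j$-th layer contains
		$\lceil R w_j / \lambda_{i_j} \rceil$ servers of class~$i_j$.
		Each of these servers is the home of one type with rate $\lambda_{i_j}$,
		which is compatible with this server and, if $j \ge 2$,
		with all servers of layer $j-1$.
		As $R \to \infty$, the loss rate is at least $(1 - o(1)) R$.
	\end{proposition}

	\paragraph*{Step 1 (value functions)}
	Fix $\gamma \in \R_+^N$.
	Let $V_i(y)$ be the infimum in~\eqref{eq:Gamma}
	when $b_0 = 0$ is replaced with $b_0 = y$ and we impose $i_1 = i$.
	Let $V = \min_i V_i$ and $\alpha_i = V_i - \gamma_i$,
	so that $V(0) = \Gamma(\gamma)$.
	Shifting all thresholds to the right increases no weight,
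	so these functions are nonincreasing.
	Separating the first layer from the others gives
	\begin{align} \label{eq:bellman}
		\alpha_i(y) p_i(y) = \inf_{b \in [y, \infty]}
		\left\{ \gamma_i \int_y^b \sigma_i p_i
		+ \frac{\sigma_i(b) p_i(b)}{\lambda_i} V(b) \right\},
	\end{align}
	where the last term is zero if $b = \infty$.
	The choice $b = y$ shows that $0 \le \lambda_i \alpha_i \le \sigma_i V$,
	and in particular $\alpha_i$ tends to zero.
	For $y' > y$, restricting the infimum to $b \ge y'$ shows that
	$\alpha_i(y) p_i(y) \le
	\gamma_i \int_y^{y'} \sigma_i p_i + \alpha_i(y') p_i(y')$.
	Therefore,
	\begin{align*}
		0 \le \bigl( \alpha_i(y) - \alpha_i(y') \bigr) p_i(y)
		\le \gamma_i \int_y^{y'} \sigma_i p_i
		+ \alpha_i(y') \bigl( p_i(y') - p_i(y) \bigr).
	\end{align*}
	It follows that $\alpha_i$ is locally Lipschitz and that
	$-\alpha_i' \le \gamma_i \sigma_i + (\sigma_i - \lambda_i) \alpha_i$,
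	that is, $\lambda_i \alpha_i - \alpha_i' \le \sigma_i V_i$,
	almost everywhere.

	\paragraph*{Step 2 (upper bounds)}
	Take a cluster with load at most~$\rho$.
	If the home of type~$k$ is a server~$s$ of class~$i$,
	let $\cH_k = \{s\}$ and $\gamma_k = \gamma_i$, so that $W_k = V_i$.
	By Step~1, Proposition~\ref{prop:upper} applies with $\Lambda_s = \lambda_s$,
	and gives
	$\Gamma(\gamma) \sum_k \nu_k \beta_k \le \sum_k \nu_k \gamma_k$.
	The right-hand side is the total arrival rate if $\gamma = \one$.
	The same is true if the cluster is balanced and $\gamma \in D$,
	because the home traffic of each server~$s$ is then exactly~$\lambda_s$.
	This proves both relations in~\eqref{eq:main} with $\ge$ in place of $=$.

	\paragraph*{Step 3 (lower bounds)}
	To each cascade with distinct thresholds, associate the vector $x$ with
	$x_i = \sum_{j : i_j = i} w_j$,
	and let $X$ be the convex hull of these vectors.
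	The weights are continuous in the thresholds, so that
	$\Gamma(\gamma) = \inf_{x \in X} \sum_i \gamma_i x_i$.

	Let $x \in X$.
	A disjoint union of clusters from Proposition~\ref{prop:lower}
	has loss rate at least $(1 - o(1)) R$
	and contains $R x_i / \lambda_i + O(1)$ servers of class~$i$,
	each with home traffic~$\lambda_i$.
	Hence $1 / \beta^+ \le \sum_i x_i$,
	which completes the proof of the first equality.
	Now add isolated servers, each with its own type of rate $\lambda_s$,
	until all classes are as numerous as the largest one.
	The resulting cluster is balanced and its total arrival rate is
	$R \max_i x_i / \mu_i + O(1)$. Thus
	\begin{align*}
		\frac1{\beta^*}
		\le \inf_{x \in X} \max_i \frac{x_i}{\mu_i}
		= \inf_{x \in X} \max_{\gamma \in D} \sum_i \gamma_i x_i
		= \max_{\gamma \in D} \Gamma(\gamma).
	\end{align*}
	The last step is the minimax theorem
	for a bilinear function on two convex sets,
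	one of which is compact~\cite{S58}.

	\paragraph*{Step 4 (maximum flow)}
	Take $\rho = 1$ and $\gamma = \one$ in Step~1,
	and split the types according to a maximum flow.
	Types with total rate $\Phi$ receive a home and are treated as in Step~2.
	For the others, let $\cH_k = \emptyset$ and $\gamma_k = V(0)$,
	which is allowed because $V$ is nonincreasing.
	By Proposition~\ref{prop:upper}, the loss rate is at most
	$\beta^+(1, \ell) \Phi + \sum_k \nu_k - \Phi$, as required.
	The factor cannot be improved,
	since $\Phi = \sum_k \nu_k$ in every cluster with load at most one.
\end{proof}

\begin{remark}
	No algorithm has a throughput larger than $\Phi$,
	even with infinite buffers.
	Also, each $\gamma \in D$ satisfies $\gamma \le \one / \mu_N$, so that
	\begin{align} \label{eq:compare}
		\mu_N \beta^+(\rho, \ell) \le \beta^*(\rho, \ell) \le \beta^+(\rho, \ell).
	\end{align}
\end{remark}

\section{Effective buffer length} \label{sec:effective}

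Define
\begin{align*}
	\tau = \min_{i \in \I} \frac{\ell_i}{\mu_i},
	\qquad
	K = \mu_N \tau,
\end{align*}
and let $i^*$ be a class that attains the minimum.
We call $K$ the effective buffer length.
It equals $\ell_N$ if buffer lengths are proportional to speeds,
and $\ell_N \mu_N / \mu_1$ if they are equal.
The bounds below depend on the classes only through~$K$.

\begin{theorem} \label{theo:effective}
	For each $\rho > 0$ and each $x > K / \rho$, we have
	\begin{align} \label{eq:effective}
		\sum_{j=0}^{\max(1, \lfloor K \rfloor)} \rho^{-j}
		\le \frac1{\beta^+(\rho, \ell)}
		\le e^x \left( 1 + \frac1{\rho - K/x} \right).
	\end{align}
	The first inequality is an equality if $K = \ell_N$.
	Consequently, for fixed $\rho \le 1$ and along any sequence of
	speed and buffer-length vectors,
	$\beta^+ \to 0$ if and only if $K \to \infty$,
	and $\beta^+ \to \rho / (1 + \rho)$ if $K \to 0$.
\end{theorem}

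\begin{proof}
	A job can only be lost when its home server is busy.
	The loss rate is therefore at most
	$\sum_s \rho \mu_s \Prob(s \text{ is busy})$,
	which is $\rho$ times the throughput.
	This gives $1 / \beta^+ \ge 1 + 1/\rho$.

	If $K \ge 1$, introduce a fictitious class~$0$
	with $\mu_0 = \mu_N$ and $\ell_0 = \lfloor K \rfloor$.
	For each $i \in \I$, we have $\ell_i \ge \ell_0$ and
	$(\ell_i - m) / \mu_i \ge (\ell_0 - m) / \mu_0$ for all $m \ge 0$.
	Then~\eqref{eq:erlang} gives $\sigma_i / \mu_i \ge \sigma_0 / \mu_0$,
	which is the usual economy of scale in Erlang's formula~\cite{SW81}.
	Let $V = g_0(\cdot, \infty)$ and $\alpha = V - 1$.
	The function $\alpha$ decreases to zero,
	and~\eqref{eq:gr} yields $\lambda_0 \alpha - \alpha' = \sigma_0 V$. Hence
	\begin{align*}
		\lambda_i \alpha
		\le \lambda_i \alpha - \alpha'
		\le \frac{\mu_i}{\mu_0} (\lambda_0 \alpha - \alpha')
		\le \sigma_i V.
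	\end{align*}
	Proposition~\ref{prop:upper}, applied with one home server per type,
	$\gamma_k = 1$, $\Lambda_s = \lambda_s$, and $\alpha_s = \alpha$,
	shows that $1 / \beta^+ \ge g_0(0, \infty)$.
	This proves the first inequality.
	If $K = \ell_N$, a single server of class~$N$ attains it.

	For the second inequality, take the cascade with classes $(N, i^*)$
	and threshold $b_1 = x / \mu_N$.
	Since $\sigma_N(t) p_N(t) \le \mu_N e^{\mu_N t}$,
	we have $g_N(0, b_1) \le e^x$ and $r_N(0, b_1) \le e^x / \rho$.
	By~\eqref{eq:tail}, we have
	$g_{i^*}(b_1, \infty) \le (1 - K / (\rho x))^{-1}$,
	and Theorem~\ref{theo:main} gives the result.
	The last statements follow by taking $x = 2K / \rho$ and $x = \sqrt K$.
\end{proof}

With proportional buffers, the token algorithm thus carries
at least a fraction $\ell_N / (\ell_N + 1)$ of the maximum flow,
on every graph and for all arrival rates.
With equal buffers of any fixed length,
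the guarantee falls to one half as $\mu_1 / \mu_N \to \infty$.

\section{Low-traffic regime} \label{sec:low}

From now on, the speeds are fixed.
We first estimate~\eqref{eq:Gamma} for $\rho < 1$ in terms of
\begin{align*}
	J(\ell) = \int_0^{\mu_N (1/\rho - 1)}
	\min_{i \in \I} \frac{\ell_i}{\mu_i + v} \, dv.
\end{align*}

\begin{lemma} \label{lem:exponent}
	For each $\rho \in (0,1)$, we have
	\begin{align*}
		\frac{\mu_N \rho^{N+1}}{(N+2)(L+1)} \, e^{-J(\ell)}
		\le \beta^*(\rho, \ell)
		\le \bigl( e \sqrt L \bigr)^N e^{-J(\ell)}.
	\end{align*}
\end{lemma}

\begin{proof}
	Let $\psi = \min_i (\sigma_i - \lambda_i)$ and
	\begin{align*}
		\bar\psi(t) = \min_i \bigl( \bar\sigma_i(t) - \lambda_i \bigr)
		= \min\Bigl( (1-\rho) \mu_N, \,
		\min_i \bigl( \ell_i / t - \lambda_i \bigr) \Bigr).
	\end{align*}
	Both functions are nonincreasing,
	and $\bar\psi$ vanishes at $t^* = \tau / \rho$.
	For $0 < u < (1 - \rho) \mu_N$, the set $\{\bar\psi > u\}$
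	has length $\min_i \ell_i / (\rho \mu_i + u)$.
	Integrating over $u = \rho v$ gives $\int_0^{t^*} \bar\psi = J(\ell)$.

	\paragraph*{Upper bound}
	Let $V(t) = \exp \int_t^\infty \max(\psi, 0)$ and $\alpha = V - 1$.
	Where $\psi > 0$, we have
	$\lambda_i \alpha \le \lambda_i \alpha - \alpha'
	\le (\lambda_i + \psi) V \le \sigma_i V$.
	Elsewhere, $\alpha$ vanishes.
	As in the previous proof, Proposition~\ref{prop:upper} gives
	$\beta^* \le \beta^+ \le 1 / V(0)$.
	Moreover,
	$\log V(0) \ge J(\ell) - \sum_i \int_0^\infty (\bar\sigma_i - \sigma_i)$,
	and Stirling's bound yields
	\begin{align*}
		\int_0^\infty (\bar\sigma_i - \sigma_i)
		= \lim_{t \to \infty}
		\Bigl( \ell_i + \ell_i \log \frac{\mu_i t}{\ell_i} - \log P_i(t) \Bigr)
		= \log \frac{\ell_i! \, e^{\ell_i}}{\ell_i^{\ell_i}}
		\le \log \bigl( e \sqrt L \bigr).
	\end{align*}

	\paragraph*{Lower bound}
	The function $\bar\psi$ is a minimum of $N+1$ affine functions of $1/t$.
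	We can therefore divide $[0, t^*]$ into at most $N+1$ intervals
	$[b_{j-1}, b_j]$ such that
	$\bar\psi = \bar\sigma_{i_j} - \lambda_{i_j}$ on the $j$-th,
	for some class~$i_j$.
	Let $J_j$ be the integral of $\bar\psi$ over this interval.
	Using~\eqref{eq:shift}, the nonnegativity of $\bar\psi$ on $[0, t^*]$,
	and $\lambda_i t^* \le \ell_i$, we obtain
	\begin{align*}
		g_{i_j}(b_{j-1}, b_j) \le (L+1) e^{J_j},
		\qquad
		r_{i_j}(b_{j-1}, b_j) \le e^{J_j} / \rho.
	\end{align*}
	Complete the cascade with a layer of class $i = i^*$ on $[t^*, \infty)$.
	For this class, $\lambda_i t^* = \ell_i$ and
	$P_i(t^* + u) \le (1 + u / t^*)^{\ell_i} P_i(t^*)$, so that
	\begin{align*}
		g_i(t^*, \infty)
		\le \int_0^\infty \Bigl( 1 + \frac{v}{\ell_i} \Bigr)^{\ell_i} e^{-v} \, dv
		= \sum_{j=0}^{\ell_i} \binom{\ell_i}{j} \frac{j!}{\ell_i^{\,j}}
		\le L + 1.
	\end{align*}
	There are at most $N+2$ layers,
	each with weight at most $(L+1) \rho^{-(N+1)} e^{J(\ell)}$.
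	We conclude with Theorem~\ref{theo:main} and~\eqref{eq:compare}.
\end{proof}

\begin{theorem} \label{theo:low}
	Fix $L \ge N$.
	For all small enough $\rho$, every optimal allocation satisfies
	$\min_i \ell_i = \lfloor L/N \rfloor$.
	In particular, it is uniform if $N$ divides $L$.
\end{theorem}

\begin{proof}
	Let $n = \min_i \ell_i$.
	Bounding the integrand of $J$ from below by $n / (\mu_1 + v)$ gives
	$J(\ell) \ge n \log(\mu_N / (\rho \mu_1))$.
	By Lemma~\ref{lem:exponent}, $\beta^*(\rho, \ell) = O(\rho^n)$ as $\rho \to 0$.
	A balanced cluster made of isolated servers shows that
	$\beta^*(\rho, \ell) \ge \mu_N \rho^n / (n+1)$ for $\rho \le 1$.
	There are finitely many allocations,
	so the optimal ones maximize~$n$ when $\rho$ is small enough.
\end{proof}

\section{Critical regime} \label{sec:critical}

When demand equals capacity and buffers are long,
the worst case depends on the buffer lengths only through~$\tau$,
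to first order.

\begin{theorem} \label{theo:critical}
	We have $\beta^*(1, \ell) \sim N / \tau$ as $\tau \to \infty$.
	Consequently, for $\rho = 1$ and $L \to \infty$,
	the optimal allocations satisfy $\ell_i / L \to \mu_i$ for each $i \in \I$,
	and $\beta^*(1, \ell) \sim N / L$.
\end{theorem}

\begin{proof}
	Let $\varepsilon \in (0,1)$, $\theta = (1 - \varepsilon) \tau$,
	and $\delta = \max_i B(\ell_i, \mu_i \theta)$,
	so that $\sigma_i \ge (1 - \delta) \mu_i$ on $[0, \theta]$. Take
	\begin{align*}
		V(t) = \max(\theta - t, 0),
		\qquad
		\alpha = (1 - \delta) V,
		\qquad
		\gamma_i = 1 / \mu_i + \delta \theta.
	\end{align*}
	Then $\gamma_i + \alpha \ge 1 / \mu_i + V$.
	On $(0, \theta)$, we have $\mu_i \alpha \le \sigma_i V$ and
	\begin{align*}
		\mu_i \alpha - \alpha'
		= (1 - \delta) \mu_i (V + 1 / \mu_i)
		\le \sigma_i (\gamma_i + \alpha).
	\end{align*}
	Beyond $\theta$, the function $\alpha$ vanishes.
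	Applying Proposition~\ref{prop:upper} to a balanced cluster gives
	\begin{align*}
		\beta^*(1, \ell)
		\le \frac1\theta \sum_i \mu_i \gamma_i
		= \frac{N}{(1 - \varepsilon) \tau} + \delta.
	\end{align*}
	We have $\mu_i \theta \le (1 - \varepsilon) \ell_i$.
	In the expansion~\eqref{eq:erlang} of $1 / B(\ell_i, \mu_i \theta)$,
	the term $j = \lceil \varepsilon \ell_i / 2 \rceil$ is thus
	a product of $j$ factors, each at least
	$(1 - \varepsilon/2) / (1 - \varepsilon)$.
	As $\ell_i \ge \mu_N \tau$, it follows that
	$\delta$ is exponentially small in~$\tau$.

	Conversely, let $\gamma \in D$
	and choose a class~$i$ with $\mu_i \gamma_i \le 1/N$.
	Consider the cascade with classes $(i, i^*)$
	and threshold $b_1 = (1 + \varepsilon) \tau$.
	Since $\rho = 1$, the function $p_i$ is nonincreasing, so that
	$g_i(0, b_1) \le 1 + \mu_i b_1$ and $r_i(0, b_1) \le 1$.
	By~\eqref{eq:tail}, $g_{i^*}(b_1, \infty) \le 1 + 1/\varepsilon$.
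	Theorem~\ref{theo:main} then shows that, for every~$\ell$,
	\begin{align} \label{eq:critical}
		\frac1{\beta^*(1, \ell)}
		\le \frac{(1 + \varepsilon) \tau}{N} + \frac{2 + 1/\varepsilon}{\mu_N}.
	\end{align}
	Since $\varepsilon$ is arbitrary, the first statement follows.

	Rounding the vector $(\mu_i L)_i$ gives an allocation with $\tau \sim L$.
	We always have $\tau \le L$, so~\eqref{eq:critical} forces
	$\tau \sim L$ for the optimal allocations too.
	Together with $\ell_i \ge \mu_i \tau$ and $\sum_i \ell_i = L$,
	this implies $\ell_i / L \to \mu_i$.
\end{proof}

\section{Monotonicity} \label{sec:monotonicity}

We now describe the transition between these two regimes
when the budget~$L$ is large.
For $z > 1$, let $v_0 = 0$ and
\begin{align} \label{eq:v}
	v_i = (z - 1) \sum_{j=1}^i z^{i-j} \mu_j,
	\qquad i \in \I.
\end{align}
For each $i \in \I$, $v_i$ increases continuously
from zero to infinity with~$z$.
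Given $\rho \in (0,1)$, we let $z = z(\rho)$ be the unique solution of
$v_N = \mu_N (1/\rho - 1)$,
and we define the probability vector $q = q(\rho)$ by
\begin{align} \label{eq:q}
	\frac{q_i}{q_{i+1}} = \frac{\mu_i + v_i}{\mu_{i+1} + v_i},
	\qquad i = 1, \ldots, N-1.
\end{align}

\begin{theorem} \label{theo:monotonicity}
	Fix $\rho \in (0,1)$. As $L \to \infty$, the optimal allocations satisfy
	\begin{align*}
		\ell / L \to q(\rho),
		\qquad
		\log \beta^*(\rho, \ell) = - L \log z(\rho) + O(\log L).
	\end{align*}
	As $\rho$ increases from $0$ to $1$,
	each ratio $q_i / q_{i+1}$ is nondecreasing
	and goes from $1$ to $\mu_i / \mu_{i+1}$.
	In particular, for each~$n$, the share $q_1 + \cdots + q_n$
	of the $n$ fastest classes is nondecreasing in~$\rho$.
\end{theorem}

\begin{proof}
	We first maximize $J$ over the probability vectors $x \in \R_+^N$.
	By~\eqref{eq:v}, we have $\mu_i + v_i = z (\mu_i + v_{i-1})$.
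	Hence $v_0 < v_1 < \cdots < v_N$ and
	\begin{align*}
		J(x)
		\le \sum_{i=1}^N \int_{v_{i-1}}^{v_i} \frac{x_i}{\mu_i + v} \, dv
		= \log z.
	\end{align*}
	Equality holds if and only if, for each~$i$, class~$i$ attains
	the minimum in the definition of~$J$ throughout $[v_{i-1}, v_i]$.
	At the point $v_i$, this requires
	$x_i / (\mu_i + v_i) = x_{i+1} / (\mu_{i+1} + v_i)$, so that $x = q$.
	Conversely, let $f_j(v) = q_j / (\mu_j + v)$.
	The ratio $f_j / f_{j+1}$ is nondecreasing and equals one at~$v_j$.
	On $[v_{i-1}, v_i]$, we thus have
	$f_1 \ge \cdots \ge f_i \le \cdots \le f_N$.
	Therefore $q$ is the unique maximizer, and $J(q) = \log z$.

	By Lemma~\ref{lem:exponent},
	$\log \beta^*(\rho, \ell) = - L J(\ell / L) + O(\log L)$,
	uniformly over the allocations with sum~$L$.
	The function $J$ is Lipschitz,
	so rounding $L q$ changes its value by $O(1)$.
	This gives the optimal value, and shows that
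	$J(\ell / L) \to \log z$ for the optimal allocations.
	By compactness of the simplex, $\ell / L \to q$.

	Finally, as $\rho$ increases from $0$ to $1$,
	each $v_i$ with $i \ge 1$ decreases from infinity to zero.
	The statement on the ratios follows from~\eqref{eq:q}.
	It implies that $q_j / q_n$ is nondecreasing in~$\rho$ for $j \le n$
	and nonincreasing for $j > n$, which proves the last statement.
\end{proof}

\begin{remark}
	The supremum over cluster sizes is taken before $L$ tends to infinity.
	The upper bounds hold at every size,
	but the size needed to approach them may be exponential in~$L$.
	We do not claim that $q$ is optimal
	when the number of servers is fixed as well.
\end{remark}

\section{Extension to more than one home server} \label{sec:extension}

So far, a job may have a single compatible server.
Replication often guarantees more,
and the worst case can still be determined exactly in two natural situations.
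In both, the condition on the cluster is understood up to a splitting of types.

\begin{theorem} \label{theo:extension}
	Let $\rho > 0$.
	\begin{enumerate}[(a)]
		\item Fix $d \ge 1$, and restrict the suprema $\beta^+$ and $\beta^*$
		to clusters in which each $\cS_k$ contains
		a set $\cH_k$ of $d$ servers of a common class,
		with $\sum_{k : s \in \cH_k} \nu_k \le d \lambda_s$ for each server~$s$.
		Then~\eqref{eq:main} holds,
		with $\Gamma$ computed from $(P_i^d, d \sigma_i, d \lambda_i)$
		in place of $(P_i, \sigma_i, \lambda_i)$.
		For $\rho < 1$, Theorem~\ref{theo:monotonicity} holds
		with the same vector $q(\rho)$
		and with $d L \log z$ in place of $L \log z$.
		\item Consider the clusters in which each $\cS_k$ contains
		a set $\cH_k$ made of one server of each class,
		with $\sum_{k : s \in \cH_k} \nu_k \le \rho$ for each server~$s$.
		Their largest loss probability is that of the cluster with
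		one server of each class and a single job type with rate~$\rho$.
	\end{enumerate}
\end{theorem}

\begin{proof}
	(a) Step~1 in the proof of Theorem~\ref{theo:main} now gives
	$d \lambda_i \alpha_i \le d \sigma_i V$ and
	$d \lambda_i \alpha_i - \alpha_i' \le d \sigma_i V_i$.
	These are the conditions~\eqref{eq:conditions} when a server~$s$ of class~$i$
	is given $\Lambda_s = d \lambda_i$ and the function $\alpha_i / d$,
	and we again have $W_k = V_i$.
	For the lower bounds, build the clusters of Step~3
	from groups of $d$ servers with identical class and compatibilities,
	each group being the home of one type with rate $d \lambda_i$.
	A group contributes the factor $P_i^d$ to the density of~$T$,
	and, given~$T$, all its variables $A_s$ vanish with probability $1 / P_i^d$.
	Appendix~\ref{app:lower} therefore applies with $P_i^d$ in place of~$P_i$.
	In the proof of Lemma~\ref{lem:exponent},
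	the functions $\psi$ and $\bar\psi$ are multiplied by~$d$.
	The lemma then holds with $J$, $L+1$, and $(e \sqrt L)^N$
	replaced with $dJ$, $dL+1$, and $(e \sqrt L)^{dN}$,
	and the proof of Theorem~\ref{theo:monotonicity} is unchanged.

	(b) Let $p(t) = e^{-\rho t} \prod_i P_i(t)$ and
	\begin{align*}
		V(y) = \rho \int_0^\infty \frac{p(y+u)}{p(y)} \, du,
		\qquad
		\alpha_i(y) = \int_0^\infty e^{-\rho u} \sigma_i(y+u) V(y+u) \, du.
	\end{align*}
	As in~\eqref{eq:shift}, $V$ is nonincreasing.
	Hence $\alpha_i$ decreases to zero,
	and it satisfies $\rho \alpha_i - \alpha_i' = \sigma_i V$.
	Both $\sum_i \alpha_i$ and $V - 1$ are bounded solutions of
	$\rho \alpha - \alpha' = V \sum_i \sigma_i$, so they are equal.
	Proposition~\ref{prop:upper} applies with
	$\gamma_k = 1$, $\Lambda_s = \rho$, and $W_k = V$,
	and bounds the loss probability by $1 / V(0)$.
	By Lemma~\ref{lem:integral},
	this is the loss probability of the single-type cluster.
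\end{proof}

Under condition~(b), the allocations that are optimal
in the model of~\cite{BC21} therefore also minimize the worst case.
Under condition~(a), the reversed monotonicity of
Theorem~\ref{theo:monotonicity} persists for every fixed~$d$.

\section{Numerical results} \label{sec:num}

We evaluate the formulas in two examples with $N = 2$.

\paragraph*{Loss probability}

Let $\rho = 1$, $\ell = (2,2)$, and $\kappa = \mu_1 / \mu_2$.
Sending every job to its home server loses at most one third of the jobs.
The cascade with classes $(2,1)$ and threshold $b_1 = x / \mu_2$ has total weight
\begin{align*}
	w_1 + w_2 = 3 - e^{-x} \left(
	1 - \frac{(1+x)(2 + \kappa x)}{1 + \kappa x + \kappa^2 x^2 / 2}
	\right).
\end{align*}
As soon as $\kappa > 2$, this is less than $3$ for large~$x$,
so that the token algorithm loses more than one third of the jobs on some graphs.
The choice $(\kappa, x) = (10, 0.8)$ gives $\beta^+ > 0.363$,
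and the choice $(100, 0.2)$ gives $\beta^+ > 0.438$.
If $\ell_1$ is raised to at least $2 \kappa$,
Theorem~\ref{theo:effective} restores $\beta^+ = 1/3$.

\paragraph*{Optimal allocation}

For the speeds $\mu_1 = 0.9$ and $\mu_2 = 0.1$, also used in~\cite{BC21},
Equations~\eqref{eq:v} and~\eqref{eq:q} give
\begin{align*}
	z = \frac{4 + \sqrt{16 + 9/\rho}}9,
	\qquad
	q_1 = \frac12 + \frac2{\sqrt{16 + 9/\rho}}.
\end{align*}
The share of the fast class is already close to $\mu_1$ at moderate loads:
\begin{center}
	\begin{tabular}{c|ccccc}
		$\rho$ & 0.01 & 0.1 & 0.25 & 0.5 & 0.9 \\ \hline
		$q_1$ & 0.566 & 0.694 & 0.777 & 0.843 & 0.892 \\
		$z$ & 3.807 & 1.588 & 1.246 & 1.092 & 1.011
	\end{tabular}
\end{center}

\section{Conclusion} \label{sec:ccl}

We determined the worst-case loss probability of the token algorithm
over all assignment constraints and cluster sizes,
for arbitrary speeds and buffer lengths.
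The worst graphs are layered,
and proportional buffers make them no worse than an isolated slowest server.
For large budgets and loads up to one,
the optimal allocation is explicit
and becomes more unequal as the load grows.

Three questions remain open.
Our bounds concern the loss probability averaged over all jobs,
and we do not give guarantees for individual types.
We have not identified the exact worst case for a fixed number of servers.
Lastly, it would be interesting to find
a counterpart of Theorem~\ref{theo:main} for the mean response time.

\begin{thebibliography}{99}

\bibitem{AW12}
I.~Adan and G.~Weiss.
A loss system with skill-based servers under assign to longest idle server policy.
\emph{Probability in the Engineering and Informational Sciences}, 26(3), 2012.

\bibitem{BJP04}
T.~Bonald, M.~Jonckheere, and A.~Prouti\`ere.
Insensitive load balancing.
In \emph{Proceedings of ACM SIGMETRICS/Performance}, 2004.

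\bibitem{BC21}
M.~van der Boor and C.~Comte.
Load balancing in heterogeneous server clusters:
Insights from a product-form queueing model.
In \emph{Proceedings of IEEE/ACM IWQoS}, 2021. arXiv:2109.00868.

\bibitem{C18}
C.~Comte.
Dynamic load balancing with tokens.
In \emph{Proceedings of IFIP Networking}, 2018. arXiv:1804.01783.

\bibitem{GR20}
K.~Gardner and R.~Righter.
Product forms for FCFS queueing models with arbitrary server-job compatibilities:
An overview.
\emph{Queueing Systems}, 96, 2020. arXiv:2006.05979.

\bibitem{GBL24}
D.~Goldsztajn, S.~C. Borst, and J.~S.~H. van Leeuwaarden.
Server saturation in skewed networks.
arXiv:2404.06485, 2024.

\bibitem{JP18}
M.~Jonckheere and B.~J. Prabhu.
Asymptotics of insensitive load balancing and blocking phases.
\emph{Queueing Systems}, 88, 2018.

\bibitem{MM82}
J.~McKenna and D.~Mitra.
Integral representations and asymptotic expansions
for closed Markovian queueing networks: Normal usage.
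\emph{Bell System Technical Journal}, 61(5), 1982.

\bibitem{P73}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Scientiarum Mathematicarum (Szeged)}, 34, 1973.

\bibitem{RM23}
D.~Rutten and D.~Mukherjee.
Load balancing under strict compatibility constraints.
\emph{Mathematics of Operations Research}, 48(1), 2023. arXiv:2008.07562.

\bibitem{S58}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8(1), 1958.

\bibitem{SW81}
D.~R. Smith and W.~Whitt.
Resource sharing for efficiency in traffic systems.
\emph{Bell System Technical Journal}, 60(1), 1981.

\bibitem{WZS20}
W.~Weng, X.~Zhou, and R.~Srikant.
Optimal load balancing in bipartite graphs.
arXiv:2008.08830, 2020.

\end{thebibliography}

\appendix

\section*{Appendix}

Both proofs use the random variables $A$ and $T$ defined by~\eqref{eq:joint}.
Almost surely, the $T_k$ are distinct, and so are the nonzero $A_s$.

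\section{Proof of Proposition~\ref{prop:upper}} \label{app:upper}

For $s \in \cS_k$, let $h_{k,s} = W_k$ if $s \in \cH_k$
and $h_{k,s} = V$ otherwise.
Since $V \le W_k$, we have almost surely
\begin{align*}
	W_k(\oA_k) \ge V(0) \, 1\{\oA_k = 0\}
	+ \sum_{s \in \cS_k} h_{k,s}(\oA_k) \, 1\{\oA_k = A_s > 0\}.
\end{align*}
Multiply by $\nu_k$, take expectations, and sum over~$k$.
Parts~(a) and~(c) of Lemma~\ref{lem:ages} give
\begin{align} \label{eq:sum}
	\sum_k \nu_k \gamma_k
	+ \sum_s \sum_{k : s \in \cH_k} \nu_k \E[\alpha_s(\oA_k)]
	\ge V(0) \sum_k \nu_k \beta_k + \sum_s Q_s,
\end{align}
where
\begin{align*}
	Q_s = \sum_{k : s \in \cS_k}
	\E\bigl[ \sigma_s(\uT_s) h_{k,s}(\uT_s) ;\, \uT_s = T_k \bigr].
\end{align*}
All terms are finite, so it suffices to prove that, for each server~$s$,
\begin{align} \label{eq:local}
	Q_s \ge \sum_{k : s \in \cH_k} \nu_k \E[\alpha_s(\oA_k)].
\end{align}
The variable $\uT_s$ has a density, so the conditions~\eqref{eq:conditions} imply
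\begin{align} \label{eq:Q}
	Q_s \ge \Lambda_s \E[\alpha_s(\uT_s)]
	+ \sum_{k : s \in \cH_k}
	\E\bigl[ |\alpha_s'(\uT_s)| ;\, \uT_s = T_k \bigr].
\end{align}
Now condition on~$A$, and let
\begin{align*}
	u(t) = \Prob(\uT_s > t \mid A),
	\qquad
	\eta(t) = \sum_{k : s \in \cH_k} \nu_k \, 1\{\oA_k \le t\} \le \Lambda_s.
\end{align*}
By Lemma~\ref{lem:ages}(b), the conditional density of $\uT_s$
on the event $\{\uT_s = T_k\}$ is $\nu_k \, 1\{\oA_k \le t\} \, u(t)$.
We also have $\alpha_s(y) = \int_y^\infty |\alpha_s'(t)| \, dt$.
Given~$A$, the right-hand side of~\eqref{eq:Q} therefore becomes
\begin{align*}
	\int_0^\infty |\alpha_s'(t)|
	\Bigl( \Lambda_s \bigl( 1 - u(t) \bigr) + \eta(t) u(t) \Bigr) dt
	\ge \int_0^\infty |\alpha_s'(t)| \, \eta(t) \, dt
	= \sum_{k : s \in \cH_k} \nu_k \alpha_s(\oA_k).
\end{align*}
Taking expectations proves~\eqref{eq:local},
and the proposition follows from~\eqref{eq:sum}. \qed

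\section{Proof of Proposition~\ref{prop:lower}} \label{app:lower}

In this proof, we write $\lambda_j$, $P_j$, $p_j$, $g_j$, and $r_j$
for the quantities associated with class~$i_j$,
and we let $m_j = \lceil R w_j / \lambda_j \rceil$.
If $n = 1$, the servers are isolated
and the loss rate is $m_1 \lambda_1 / w_1 \ge R$.
We now assume that $n \ge 2$.

\paragraph*{Step 1 (reduction to $n-1$ variables)}

For $1 \le j \le n-1$, let $Y_j$ be the smallest $T_k$
among the types whose home is in layer $j+1$.
Let $Y_0 = 0$ and $Y_n = \infty$.
If server~$s$ is in layer~$j$ and is the home of type~$k$,
then $\uT_s = \min(T_k, Y_j)$. Define
\begin{align*}
	Z_j(y, b) = \int_y^\infty \lambda_j e^{-\lambda_j t} P_j(\min(t, b)) \, dt,
	\qquad y \in [0, \infty), \ b \in [0, \infty].
\end{align*}
We integrate the density of~$T$ layer by layer, starting from the first.
Layer~$1$ contributes $Z_1(0, y_1)^{m_1}$,
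and layer $j \ge 2$, whose minimum is $y_{j-1}$,
contributes $-\partial_y (Z_j^{m_j})(y_{j-1}, y_j)$.
With $y_0 = 0$ and $y_n = \infty$,
the density of $Y = (Y_1, \ldots, Y_{n-1})$ is thus proportional to
\begin{align*}
	\prod_{j=1}^n Z_j(y_{j-1}, y_j)^{m_j}
	\prod_{j=2}^n \bigl( -\partial_y \log Z_j \bigr)(y_{j-1}, y_j).
\end{align*}
Each $Z_j$ is positive, continuous, and at most $Z_j(0, \infty)$.
The function
$-\partial_y \log Z_j(y,b)
= \lambda_j e^{-\lambda_j y} P_j(\min(y,b)) / Z_j(y,b)$
is continuous with values in $(0, \lambda_j]$.
Since $0 \le m_j - R w_j / \lambda_j < 1$,
the density is proportional to $\chi_R(y) e^{R F(y)}$, where
\begin{align*}
	F(y) = \sum_{j=1}^n \frac{w_j}{\lambda_j} \log Z_j(y_{j-1}, y_j),
\end{align*}
and where, uniformly in~$R$, the factor $\chi_R$ is bounded above everywhere
and bounded away from zero on compact sets.

\paragraph*{Step 2 (maximum of $F$)}

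We show that $b = (b_1, \ldots, b_{n-1})$ is the unique maximizer of~$F$.
The function $\log P_j$ is concave and increasing, so that
$1\{t \ge y\} \, e^{-\lambda_j t} P_j(\min(t, y'))$
is log-concave in $(t, y, y')$.
Marginals of log-concave functions are log-concave~\cite{P73}.
Each term of~$F$ is therefore concave.

For $y < y'$, we have $Z_j(y, y') = p_j(y) g_j(y, y')$ and
\begin{align} \label{eq:gradient}
	\partial_y \log Z_j(y, y') = - \frac{\lambda_j}{g_j(y, y')},
	\qquad
	\partial_{y'} \log Z_j(y, y') = \frac{\lambda_j r_j(y, y')}{g_j(y, y')},
\end{align}
the second formula being used for finite~$y'$.
By definition of the weights,
\begin{align*}
	\frac{\partial F}{\partial y_j}(b)
	= \frac{w_j \, r_j(b_{j-1}, b_j)}{g_j(b_{j-1}, b_j)}
	- \frac{w_{j+1}}{g_{j+1}(b_j, b_{j+1})}
	= 0,
\end{align*}
so $b$ is a maximizer.
Let $y$ be any maximizer.
Then $F$ is constant on the segment from $b$ to~$y$,
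and each of its concave terms is affine there.
Suppose that $y_j = b_j$ for some $j \ge 2$, as is the case for $j = n$.
By~\eqref{eq:gradient} and the strict monotonicity of $g_j(\cdot, b_j)$,
the function $\log Z_j(\cdot, b_j)$ is strictly concave on $(0, b_j)$,
an open interval that contains $b_{j-1}$.
This forces $y_{j-1} = b_{j-1}$. By induction, $y = b$.

\paragraph*{Conclusion}

Let $\varepsilon > 0$.
As $F$ is continuous and concave with unique maximizer~$b$,
there is $c > 0$ such that
$F(y) \le F(b) - c |y - b|$ whenever $|y - b| \ge \varepsilon$.
The integral of $\chi_R e^{R (F - F(b))}$ over this region
is $O(e^{-c \varepsilon R})$.
Over a small enough ball around~$b$,
it is at least a constant times $e^{-c \varepsilon R / 2}$.
Hence $Y \to b$ in probability as $R \to \infty$.

Finally, let $s$ be a server of the first layer and $k$ its home type,
so that $\cS_k = \{s\}$.
Given~$Y$, the density of $T_k$ is
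$\lambda_1 e^{-\lambda_1 t} P_1(\min(t, Y_1)) / Z_1(0, Y_1)$. Therefore,
\begin{align*}
	\beta_k
	= \E\left[ \frac1{P_1(\min(T_k, Y_1))} \right]
	= \E\left[ \frac1{Z_1(0, Y_1)} \right]
	\longrightarrow \frac1{g_1(0, b_1)} = \frac1{w_1},
\end{align*}
by bounded convergence, since $Z_1(0, \cdot) \ge 1$.
The types of the first layer have total rate $m_1 \lambda_1 \ge R w_1$,
so the loss rate is at least $(1 - o(1)) R$. \qed

\end{document}
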